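# Filtering with One-Bit Infinite-Dimensional Measurements: A Sharp Stability Threshold in Matérn Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varley, Molloy and Nair derived the optimal linear filter for a finite-dimensional state observed through a noisy field on $\mathbb R^d$, and tied its stability to a detectability condition. We ask whether stability survives when every pixel reports only its sign, with no dither, gain control or feedback. We treat Gaussian systems with nondegenerate process noise, $d\ge2$, and Matérn measurement noise of smoothness $\nu$. The noise-free images are assumed to be scalar, smooth, rapidly decaying, and determined up to scale by their zero crossings. If $2\nu+d>3$, bounded mean square error is achievable exactly when the system is detectable, however unstable it is. If $2\nu+d\le3$, it is achievable only when the system is already stable. For detectable, exponentially unstable systems in the second regime, the optimal error grows linearly in time at the threshold, and we determine its exact exponential rate below the threshold.

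## I. Introduction

High-resolution sensors can be modeled as random fields on a continuum of pixels. Varley, Molloy and Nair [1] used this model to obtain an explicit optimal linear filter, whose error stays bounded under finite-dimensional conditions even if the state is unstable.

That guarantee needs pixels of unlimited range, because an unstable state produces an unbounded image. Physical pixels saturate. This article considers the extreme case, in which each pixel reports whether its value is positive, and asks which systems can still be tracked.

One might expect that no unstable system can. The sign of a noise-free image does not change when the state $x$ is multiplied by a positive number, so the noise is the only reference for scale. As $x$ grows, this reference shrinks in relative terms, while the relative accuracy required improves like $1/\|x\|$.

It turns out that the fine structure of the boundary between black and white can supply this accuracy. Whether it does depends on the smoothness of the noise and the dimension of the image.

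### A. Literature Review

Quantized filters usually adapt the sensor. The sign-of-innovations filter [2] moves its threshold to the predicted measurement, and the mean square data rate theorem [3] uses a quantizer whose range adapts. Here the threshold is always zero.

Recovery from non-adaptive one-bit samples is studied in [4]–[6] for bounded signals, with noise or dither that is independent between samples. Norm estimation in one-bit compressed sensing [7] also uses a prior bound on the norm. Here the state is unbounded, and the noise is correlated, so even an unquantized frame carries finite information.

Sign information is known to be rich in two or more dimensions. Zero crossings determine suitable band-limited images up to scale [8]. The sign excursions of the planar Gaussian free field are determined by their supports [9], and anisotropy can be estimated from one binary image [10]. These works do not bound the error uniformly in the signal amplitude. We know of no earlier form of the threshold or the growth rates proved here.

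We borrow several techniques: local times [11] and their approximation by crossings [12], higher-order quadratic variations [13], and polynomial approximation for counting cells near a level set [14]. The special role of the Sobolev exponent $3/2$ for truncations is familiar from [15].

### B. Contributions

Let $A$ be the state matrix, $\rho(A)$ its spectral radius, and $G$ the square root of the information matrix of [1]. Table I summarizes our results.

**Table I.** Optimal one-bit mean square error at time $k$, for $d\ge2$ under assumptions A1–A4 of Section III.

| Noise | Bounded if and only if | Growth if $(A,G)$ is detectable and $\rho(A)>1$ |
|---|---|---|
| $2\nu+d>3$ | $(A,G)$ is detectable | bounded |
| $d=2,\ \nu=1/2$ | $\rho(A)<1$ | order $k$ |
| $d=2,\ \nu<1/2$ | $\rho(A)<1$ | $\rho(A)^{\frac{1-2\nu}{1-\nu}k+o(k)}$ |

The first contribution is an estimator that uses a bounded part of one binary frame. When $2\nu+d>3$, its error for the visible component of the state is bounded uniformly over all states. Combined with the steady-state gain of [1], it attains every rate in the table.

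The second contribution is a matching converse for all filters, including nonlinear filters that see the entire image plane. The critical case is the exponential, or Ornstein–Uhlenbeck, covariance in the plane.

### C. Organization

Section II collects facts about the noise, and Section III states the model and main theorem. Section IV constructs the estimator. Section V proves the stability results. Sections VI and VII give the algorithm, a comparison with finite sensors, and an example. Two longer proofs appear in the appendices.

## II. Preliminaries

Constants $c,C>0$ may change between lines. They may depend on the model and on fixed auxiliary exponents, but not on the state or the time. A bar denotes the Fourier transform, and $\mathrm{TV}$ denotes total variation distance.

### A. Matérn Random Fields

A Matérn field of smoothness $\nu>0$ is a centered stationary Gaussian field $v$ whose covariance $R$ satisfies
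$$\bar R(\omega)=c\,(\omega_0^2+\|\omega\|^2)^{-\nu-d/2},\qquad \omega_0>0.$$
We scale the measurements so that $R(0)=1$, and use the following standard facts [16]–[18].

The paths are locally $C^{\nu'}$ for every $\nu'<\nu$, and these norms have Gaussian tails. The Cameron–Martin norm $\|h\|_R^2=\int|\bar h|^2/\bar R$ is equivalent to the norm of $H^{\nu+d/2}$. If it is finite, the laws of $v$ and $v+h$ are equivalent, and
$$\mathrm{TV}(v,v+h)\le\tfrac12\|h\|_R.\tag{1}$$
The same holds for any Gaussian field with its own Cameron–Martin norm.

The function $R$ is positive, radial, and smooth away from zero. Put $\sigma(r)^2=1-R(i)$ for $\|i\|=r$. For $0<r\le1$, we have $\sigma^2\asymp r^{2\nu}$ if $\nu<1$, and $\sigma^2\asymp r^2\log(2/r)$ if $\nu=1$. In both cases
$$\|\nabla R\|\le C\sigma^2/r,\qquad \|\nabla^2R\|\le C\sigma^2/r^2.\tag{2}$$

### B. Events on Separated Sets

**Lemma II.1.** *For disjoint compact sets $K_1,K_2$ there is $\varrho\in(0,1)$ such that*
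$$P(E_1\cap E_2)\le\big(P(E_1)P(E_2)\big)^{1/(1+\varrho)}$$
*whenever each $E_l$ is determined by $v$ on $K_l$.*

*Proof.* Let $\xi_l=\int v\,d\mu_l$, with $\mu_l$ finitely supported in $K_l$. The $L^2$ norm of $\int v\,d\mu$ is comparable to $\|\mu\|_{H^{-\nu-d/2}}$. Multiplication by a smooth cutoff is bounded on this space, so $\|\xi_1\|_2\le C\|\xi_1+\xi_2\|_2$. Hence all correlations between the two Gaussian spaces are at most some $\varrho<1$.

Under this condition, Nelson's hypercontractive inequality [18, Ch. 5] gives $E[f_1f_2]\le\|f_1\|_{1+\varrho}\|f_2\|_{1+\varrho}$ for functions of the respective spaces. Apply it to indicators. ∎

## III. Problem Formulation and Assumptions

Fix $d\ge2$. We take the model of [1] with scalar pixels,
$$x_{k+1}=Ax_k+w_k,\qquad z_k(i)=\gamma(i)x_k+v_k(i),$$
where $x_k\in\mathbb R^n$ and $i\in\mathbb R^d$. The filter receives only
$$b_k(i)=\operatorname{sgn}z_k(i),\qquad k\ge1,$$
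with $\operatorname{sgn}0=-1$. Formally, $b_k$ is the random closed set $\{z_k\le0\}$. A zero of a function is *regular* if the gradient there is nonzero.

- **A1.** The variables $x_0,w_0,w_1,\dots,v_1,v_2,\dots$ are independent, centered and Gaussian. Each $w_k$ has covariance $Q\succ0$.
- **A2.** Each $v_k$ has the same Matérn covariance, of smoothness $\nu$.
- **A3.** The entries of $\gamma$ are Schwartz functions, not all zero.
- **A4.** If $\gamma x\not\equiv0$, then $\gamma x$ has a regular zero, and every $\gamma x'$ that vanishes at all its regular zeros is a multiple of it.

If all images $\gamma x$ are multiples of one pattern, A4 says only that this pattern has a regular zero. For $n\ge2$, it holds, for example, if each pair of coordinates $l<l'$ has an open region, spanning a full period, on which $\gamma(i)x=x^l\cos i_1+x^{l'}\sin i_1$.

As in [1], put $S=\int\bar\gamma^*\bar\gamma/\bar R\,d\omega$ and $G=S^{1/2}$. Their common kernel is $\{x:\gamma x\equiv0\}$. Let $\Pi$ be the orthogonal projection onto its orthogonal complement. The optimal one-bit error is
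$$\mathcal E_k=E\big\|x_k-E[x_k\mid b_1,\dots,b_k]\big\|^2.$$

**Theorem III.1.** *Let $d\ge2$ and assume A1–A4.*

*(a) If $2\nu+d>3$, then $\sup_k\mathcal E_k<\infty$ if and only if $(A,G)$ is detectable.*

*(b) If $2\nu+d\le3$, that is, if $d=2$ and $\nu\le1/2$, then $\sup_k\mathcal E_k<\infty$ if and only if $\rho(A)<1$.*

*(c) Let $d=2$, let $(A,G)$ be detectable, and let $\rho(A)>1$. If $\nu=1/2$, then $\mathcal E_k\asymp k$ as $k\to\infty$. If $\nu<1/2$, then*
$$\lim_{k\to\infty}\frac{\log\mathcal E_k}{k}=\frac{1-2\nu}{1-\nu}\log\rho(A).$$

The lower bounds do not use A4. The threshold can be written as $\nu+d/2>3/2$, which is the condition for Cameron–Martin functions to have a normal derivative on a hypersurface.

## IV. One-Bit Filter Derivation

We first consider one frame $b=\operatorname{sgn}z$, where $z=\gamma x+v$ and $x$ is deterministic. Define
$$\Lambda(a)=\begin{cases}1,&2\nu+d>3,\\ \log(2+a),&d=2,\ \nu=1/2,\\ (1+a)^{(1-2\nu)/(1-\nu)},&d=2,\ \nu<1/2.\end{cases}$$

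**Theorem IV.1.** *Let $d\ge2$ and assume A2–A4. There is an estimator $y(b)$, depending only on $b$ in a fixed bounded window, such that*
$$E\|y(b)-\Pi x\|^2\le C\Lambda(\|x\|)\qquad\text{for all }x\in\mathbb R^n.$$

Since $\gamma x=\gamma\Pi x$, we may take $x=a\theta$, with $a\ge0$ and $\theta$ in the unit sphere $\mathbb S$ of the range of $\Pi$. Write $g_\theta=\gamma\theta$ and $F=ag_\theta$. We estimate $\theta$ and $a$ separately.

### A. Estimating the Direction

For a test function $\psi$ supported where $\nabla g_\theta\ne0$, define the surface integral
$$\ell_\theta(\psi)=\int_{\{g_\theta=0\}}\frac{\psi}{\|\nabla g_\theta\|}.$$

Given $\theta_0\in\mathbb S$, choose a small closed ball $B$, of diameter at most one, centered at a regular zero of $g_{\theta_0}$. Since $d\ge2$, there are smooth $\psi_1,\psi_2\ge0$ with disjoint supports in the interior of $B$, each positive somewhere on the zero set. By the implicit function theorem, there are a unit vector $e$ and a cap $U$ around $\theta_0$ such that, for $\theta\in U$:

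1. $\partial_eg_\theta\ge c$ on $B$;
2. the zero set of $g_\theta$ contains a graph over a fixed $(d-1)$-dimensional disc, at distance at least $c$ from the complement of $B$;
3. each $\ell_\theta(\psi_l)$ is Lipschitz in $\theta$ and at least some $c_*\in(0,1)$.

Call these data a *patch*. Fix finitely many patches whose caps still cover $\mathbb S$ when their radii are halved, and use common constants for them.

Next choose a closed ball $W$, containing all the balls $B$ in its interior, with the following property. For distinct $\theta,\theta'\in\mathbb S$, some $i\in W$ satisfies
$$g_\theta(i)=-g_{\theta'}(i),\qquad |g_\theta(i)|\ge c\|\theta-\theta'\|.\tag{3}$$

To see that $W$ exists, take orthogonal $\mu,\mu'\in\mathbb S$. By A4, $g_\mu$ has a regular zero at which $g_{\mu'}\ne0$. Such a zero persists under perturbation. By compactness, it can be chosen in a fixed ball with $|g_{\mu'}|\ge c$. Apply this with $\mu$ parallel to $\theta+\theta'$ and $\mu'$ parallel to $\theta-\theta'$. The case $\theta'=-\theta$ follows directly from compactness.

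Define the misfit
$$D(\theta')=\sup_{i\in W}\,[-b(i)g_{\theta'}(i)]_+.$$
It is Lipschitz in $\theta'$, with a deterministic constant. Let $\hat\theta$ be a measurable minimizer over $\mathbb S$, and put $\eta=D(\hat\theta)$ and $V=\sup_W|v|$.

**Lemma IV.2.** *For $a>0$, we have $\eta\le V/a$ and $\|\hat\theta-\theta\|\le CV/a$. For all $a\ge0$, $p\ge1$ and $\kappa>0$,*
$$\|1/\eta\|_{L^p}\le C_{p,\kappa}(1+a)^{1+\kappa}.$$

*Proof.* Wherever $bg_\theta<0$, we have $a|g_\theta|\le|v|$. Thus $\eta\le D(\theta)\le V/a$. At the point given by (3), one of $g_\theta,g_{\hat\theta}$ disagrees in sign with $b$. This gives the second bound.

Suppose $\eta\le1/t$, with $t$ large. Then $D(\theta')\le C/t$ for some $\theta'$ in a fixed $1/t$-net of size at most $Ct^n$. Fix an integer $J$. Property 2 provides $J$ deterministic zeros $i_1,\dots,i_J$ of $g_{\theta'}$, separated by a constant depending on $J$.

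By property 1, $z$ has a zero within distance $C/t$ of each $i_l$. With $\nu'=\min(\nu,1)/2$, it follows that
$$|z(i_l)|\le C(a/t+t^{-\nu'/2})\qquad(1\le l\le J),$$
unless $\|v\|_{C^{\nu'}(W)}>t^{\nu'/2}$. The joint density of these $J$ values is bounded by $C_J$, by compactness and $\bar R>0$. Hence
$$P(\eta\le1/t)\le C_Jt^n(a/t+t^{-\nu'/2})^J+Ce^{-ct^{\nu'}}.$$
For $t\ge(1+a)^{1+\kappa}$, a large $J$ makes this smaller than any prescribed negative power of $t$, up to a constant. Integrating the tail proves the claim. ∎

### B. Estimating the Magnitude

The magnitude will come from the local time of $z$ at zero, formally $\int\psi\,\delta(z)\,di$. The next lemma, proved in Appendix A, shows that the binary frame reveals it. Let $\varphi_\epsilon$ and $\Phi_\epsilon$ be the density and distribution function of $N(0,\epsilon)$.

**Lemma IV.3.** *For each patch function $\psi=\psi_l$ there is a statistic $L(\psi)\ge0$, determined by $b$ in an arbitrarily small neighborhood of $\operatorname{supp}\psi$, with the following properties for every $x$.*

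*(a) If $\nu\le1$, then $\int\psi\,\varphi_\epsilon(z)\,di\to L(\psi)$ in probability as $\epsilon\to0$.*

*(b) If $\nu>1$, then $L(\psi)=\int_{\{z=0\}}\psi/\|\nabla z\|$ almost surely on the event that $\partial_ez>0$ on $B$.*

The threshold appears in the accuracy of this statistic.

**Lemma IV.4.** *For $\theta\in U$, $a\ge1$ and $\psi=\psi_l$,*
$$E\min\{1,|aL(\psi)-\ell_\theta(\psi)|^2\}\le C\Lambda(a)/a^2.$$

*Proof.* Let $\Xi=\psi e/\partial_eg_\theta$, so that $\Xi\cdot\nabla F=a\psi$. Define
$$T=-\int 1_{\{z>0\}}\operatorname{div}\Xi\,di-aL(\psi).$$
The divergence theorem gives $-\int1_{\{F>0\}}\operatorname{div}\Xi\,di=\ell_\theta(\psi)$. The two indicators differ on a subset of $B$ of volume at most $CV/a$. It therefore suffices to bound $E\min\{1,T^2\}$.

*Case $\nu>1$.* Outside an event of probability $Ce^{-ca^2}$, we have $\partial_ez\ge ca$ on $B$. The zero set is then a graph, and
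$$|T|=\left|\int_{\{z=0\}}\frac{\Xi\cdot\nabla v}{\|\nabla z\|}\right|\le\frac Ca\sup_B\|\nabla v\|.$$
This proves the claim in this case.

*Case $\nu\le1$.* The variable $T$ is the limit in probability of
$$T_\epsilon=-\int\big[\Phi_\epsilon(z)\operatorname{div}\Xi+\varphi_\epsilon(z)\,\Xi\cdot\nabla F\big]\,di.$$
Let primes denote evaluation at $i'$. Let $p_\epsilon$ be the centered bivariate Gaussian density with variances $1+\epsilon$ and covariance $R(i-i')$. We claim that
$$ET_\epsilon^2=-\iint\big[(\Xi^\top\nabla^2R\,\Xi')\,p_\epsilon+(\Xi\cdot\nabla R)(\Xi'\cdot\nabla R)\,\partial_1\partial_2p_\epsilon\big]\,di\,di',\tag{4}$$
where $R$ is evaluated at $i-i'$ and $p_\epsilon$ at $(F,F')$.

For smooth stationary noise, $T_\epsilon=\int\varphi_\epsilon(z)\,\Xi\cdot\nabla v\,di$. The corresponding identity follows by Gaussian integration by parts, since $v(i)$ and $\nabla v(i)$ are uncorrelated. For our noise, mollify $v$ and pass to the limit with $\epsilon$ fixed. This is valid because (2) and $d\ge2$ give $R\in W^{2,1}_{\rm loc}\cap W^{1,2}_{\rm loc}$, while the densities and their derivatives converge uniformly.

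Put $r=\|i-i'\|$ and $\sigma=\sigma(r)$. For $\epsilon\le1$, the covariance matrix of $p_\epsilon$ has smaller eigenvalue $\epsilon+\sigma^2$ and larger eigenvalue in $[1,3]$. Therefore
$$p_\epsilon+(\epsilon+\sigma^2)|\partial_1\partial_2p_\epsilon|\le\frac{C}{\sqrt{\epsilon+\sigma^2}}\exp\Big(-cF^2-\frac{c(F-F')^2}{\epsilon+\sigma^2}\Big).$$
Insert this and (2) into (4). Since $\sigma/r^2$ is locally integrable, Fatou's lemma and dominated convergence give
$$ET^2\le C\iint_{B\times B}\frac{\sigma}{r^2}\exp\Big(-cF^2-\frac{c(F-F')^2}{\sigma^2}\Big)\,di\,di'.$$

Along lines parallel to $e$, the function $F$ increases at rate at least $ca$. Thus $\int_Be^{-cF^2}\le C/a$. For fixed $i$, the integral of $e^{-c(F-F')^2/\sigma^2}$ over a dyadic shell of radius $r$ is at most $Cr^{d-1}\min\{r,\sigma/a\}$. Hence
$$ET^2\le\frac C{a^2}\sum_{r=1,\frac12,\frac14,\dots}\sigma(r)^2r^{d-3}\min\Big\{1,\frac{ar}{\sigma(r)}\Big\}.$$
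The sum is bounded if $2\nu+d>3$. Otherwise $d=2$, and splitting it at $r=a^{-1/(1-\nu)}$ bounds it by $C\Lambda(a)$. ∎

### C. The Estimator

Apply Lemma II.1 to disjoint compact neighborhoods of the supports of $\psi_1,\psi_2$, with one $\varrho$ for all patches. Put $\kappa_0=(1-\varrho)/(1+\varrho)$ and $\kappa=\kappa_0/12$. Select the first patch whose halved cap contains $\hat\theta$, and set
$$\hat a=\min\left\{\frac{\ell_{\hat\theta}(\psi_1)+\ell_{\hat\theta}(\psi_2)}{L(\psi_1)+L(\psi_2)},\ \eta^{-1-\kappa}\right\},\qquad y(b)=\hat a\,\hat\theta.\tag{5}$$

*Proof of Theorem IV.1.* Lemma IV.2 gives
$$\|\hat a\|_{L^p}\le C_p(1+a)^{(1+\kappa)^2}\qquad(p\ge1).\tag{6}$$
This settles bounded $a$, so let $a$ be large. Let $\Omega$ be the event that $V\le a^{\kappa/2}$ and that $a(L(\psi_1)+L(\psi_2))\ge c_*/2$ for every patch with $\theta\in U$.

On $\Omega$, the selected patch has $\theta\in U$. Also $\eta^{-1-\kappa}\ge a$, so the truncation in (5) cannot increase $|\hat a-a|$. Using property 3 and Lemma IV.2, we obtain
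$$\|y-x\|\le CV+Ca\sum_{l=1}^2\min\{1,|aL(\psi_l)-\ell_\theta(\psi_l)|\}.$$
Lemma IV.4, summed over the patches with $\theta\in U$, gives $E[\|y-x\|^2;\Omega]\le C\Lambda(a)$.

A patch can violate $\Omega$ only if $aL(\psi_l)<c_*/2$ for both $l$. Each of these events has probability at most $C\Lambda(a)/a^2\le C/a$. By Lemma II.1 and the Gaussian tail of $V$,
$$P(\Omega^c)\le C\Lambda(a)\,a^{-2-\kappa_0}.$$
Hölder's inequality and (6), with $p=6/\kappa_0$, now give
$$E[\|y-x\|^2;\Omega^c]\le Ca^{2(1+\kappa)^2}P(\Omega^c)^{1-1/p}\le C\Lambda(a)\,a^{6\kappa-\kappa_0+3/p}=C\Lambda(a).$$
This completes the proof. ∎

## V. One-Bit Filter Stability

We first show that rough noise hides small changes of scale in one frame. We then rescale an entire trajectory. Let $\mathsf P_x$ be the law of $\operatorname{sgn}(\gamma x+v)$ on the whole domain.

**Lemma V.1.** *Assume A2 and A3, with $d=2$. Let $x\in\mathbb R^n$ and $0<\epsilon\le1/16$.*

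*(a) If $\nu\le1/2$, then*
$$\mathrm{TV}(\mathsf P_x,\mathsf P_{(1+\epsilon)x})\le C\sqrt\epsilon+\frac{C\epsilon\|x\|}{\sqrt{\log(1/\epsilon)}}.$$

*(b) If $\nu<1/2$ and $\beta>1/(2-2\nu)$, then*
$$\mathrm{TV}(\mathsf P_x,\mathsf P_{(1+\epsilon)x})\le C_\beta\big(\sqrt\epsilon+\epsilon\|x\|^\beta\big).$$

*Proof.* Part (b) is proved in Appendix B. For (a), put $a=\|x\|$. If $a\le\epsilon^{-1/2}$, use (1). Otherwise put $g=\gamma x/a$, which ranges over a bounded set of Schwartz functions.

Choose a smooth $\Psi$ with $\Psi(t)=t$ for $|t|\le1$, $\Psi(t)=0$ for $|t|\ge2$, and $0\le\Psi(t)/t\le1$. For $\delta\le1$, put $h_\delta=\delta\Psi(g/\delta)$. Let $\tilde g$ be $g$ clipped to $[-2\delta,2\delta]$. For $p=2,4$, integration by parts gives
$$\int_{\{|g|<2\delta\}}\|\nabla g\|^p=-\int\tilde g\,\operatorname{div}\big(\|\nabla g\|^{p-2}\nabla g\big)\le C\delta.$$
Also $\|h_\delta\|_2^2\le2\delta\|g\|_1$. The chain rule now yields $\|h_\delta\|_{H^1}^2\le C\delta$ and $\|h_\delta\|_{H^2}^2\le C/\delta$. For $\delta'\le\delta$, therefore,
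$$|\langle h_{\delta'},h_\delta\rangle_{H^{3/2}}|\le\|h_{\delta'}\|_{H^1}\|h_\delta\|_{H^2}\le C\sqrt{\delta'/\delta}.$$

Let $J=\lfloor\frac14\log_2(1/\epsilon)\rfloor$ and $h=J^{-1}\sum_{j=1}^Jh_{2^{-j}}$. Since $\nu+1\le3/2$, we obtain $\|h\|_R^2\le C/J$. Moreover $hg\ge0$, and $h=g$ wherever $|g|\le\epsilon^{1/4}$.

The fields $ag+\epsilon ag+v$ and $ag+\epsilon ah+v$ thus agree where $|g|\le\epsilon^{1/4}$. Elsewhere their means have the same sign and modulus at least $\epsilon^{-1/4}$. That remaining set lies in a ball of radius $C\epsilon^{-1/4}$, on which $\sup|v|<\epsilon^{-1/4}$ except with probability $C\sqrt\epsilon$. Outside this event the two sign images coincide. Apply (1) to the shift $\epsilon ah$. ∎

Put $s_k^2=\sum_{l=0}^{k-1}\|A^l\|^2$. By A1, $E\|x_k\|^2\asymp s_k^2$ and $E\|x_{k-1}\|^2\le Cs_k^2$ for $k\ge1$.

**Lemma V.2.** *Assume A1–A3. There is $c_0>0$ with the following property. If $\epsilon_0=0$ and $\epsilon_1,\dots,\epsilon_k\in[0,1/16]$ satisfy*
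$$\sum_{j=1}^k\Big[(\epsilon_j-\epsilon_{j-1})^2s_j^2+\epsilon_j^2+E\,\mathrm{TV}(\mathsf P_{x_j},\mathsf P_{(1+\epsilon_j)x_j})\Big]\le c_0,\tag{7}$$
*then $\mathcal E_k\ge c\,\epsilon_k^2s_k^2$.*

*Proof.* Put $\lambda_j=1+\epsilon_j$, $X=(x_j)_{j\le k}$ and $X'=(\lambda_jx_j)_{j\le k}$. Let $\mathbf b$ and $\mathbf b'$ be the frames generated from these trajectories.

The transition of $X'$ at step $j$ is $N(\lambda_jAx_{j-1},\lambda_j^2Q)$. From the same point, the original dynamics have transition $N(\lambda_{j-1}Ax_{j-1},Q)$. The first two terms in (7) therefore bound the relative entropy of $X'$ with respect to $X$, up to a constant. By Pinsker's inequality, the laws of $(X,\mathbf b)$ and $(X',\mathbf b')$ are within $C\sqrt{c_0}$ in total variation.

The third term bounds the distance between the laws of $(X',\mathbf b')$ and $(X',\mathbf b)$. For small $c_0$, the laws of $(X,\mathbf b)$ and $(X',\mathbf b)$ are consequently within $1/4$.

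Since $x_k$ is Gaussian, $P(\|x_k\|>c_1s_k)\ge3/4$ for some fixed $c_1>0$. Let $\hat x$ be any function of $\mathbf b$. Put $t=c_1\epsilon_ks_k/2$ and $p=P(\|\hat x-x_k\|>t)$. Then $P(\|\hat x-\lambda_kx_k\|>t)\le p+1/4$.

If $\epsilon_k>0$, one of these two events occurs whenever $\|x_k\|>c_1s_k$. Hence $p\ge1/4$, and $\mathcal E_k\ge t^2/4$. ∎

*Proof of Theorem III.1.*

*Upper bounds.* If $\rho(A)<1$, the zero estimate has bounded error. Suppose instead that $(A,G)$ is detectable. By [1, Sec. V], the unquantized Riccati equation has a stabilizing solution. Its posterior covariance $P_\infty$ therefore satisfies $\rho((I-P_\infty S)A)<1$. Starting from $\hat x_0=0$, define
$$\hat x_k=A\hat x_{k-1}+P_\infty S\big(y(b_k)-A\hat x_{k-1}\big).\tag{8}$$
Since $S\Pi=S$, the error $e_k=x_k-\hat x_k$ satisfies
$$e_k=(I-P_\infty S)(Ae_{k-1}+w_{k-1})-P_\infty S\big(y(b_k)-\Pi x_k\big).$$
Apply Theorem IV.1 conditionally on each $x_j$, followed by Minkowski's inequality and the concavity of $\Lambda$. This gives
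$$E\|e_k\|^2\le C\max_{1\le j\le k}E\Lambda(\|x_j\|)\le C\Lambda(s_k).$$
When $\rho(A)>1$, we have $\log s_k\sim k\log\rho(A)$. The upper bounds in (a) and (c) follow.

*Necessity in (a).* If $(A,G)$ is not detectable, $\ker G$ contains an invariant subspace on which $A$ has spectral radius at least one. Since $Q\succ0$, each $w_k$ splits in law into two independent Gaussian vectors, one isotropic on this subspace. The part of the state driven by these isotropic vectors is independent of the remaining part and of all frames. Its variance diverges, so $\mathcal E_k\to\infty$.

*Necessity in (b).* If $\rho(A)\ge1$, then $s_k\to\infty$. Fix $J$, and for large $k$ put
$$\epsilon_j=\frac{c_2\,(j-k+J)_+}{\sqrt J\,s_k},\qquad c_2^2=c_0/2.$$
The first terms in (7) sum to at most $c_0/2$. At most $J$ of the $\epsilon_j$ are nonzero. These tend to zero, while $\epsilon_js_j\le c_2\sqrt J$. By Lemma V.1(a), the rest of the sum tends to zero. Thus $\liminf_k\mathcal E_k\ge cJ$ for every $J$.

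*Lower bounds in (c).* The Jordan form gives $\|A^l\|\asymp(1+l)^p\rho(A)^l$ for some $p\ge0$. Hence $\sum_{j\le k}s_j^t\le C_ts_k^t$ for every $t>0$. Take $\epsilon_1=\dots=\epsilon_k=\epsilon$, where
$$\epsilon=\frac{c_3\sqrt k}{s_k}\quad(\nu=1/2),\qquad \epsilon=c_3s_k^{-\beta}\quad(\nu<1/2).$$
In both cases $k\sqrt\epsilon\to0$ and $\log(1/\epsilon)\asymp k$. Lemma V.1 verifies (7) for small $c_3$ and large $k$. We obtain $\mathcal E_k\ge ck$ and $\mathcal E_k\ge c_\beta s_k^{2-2\beta}$, respectively. Let $\beta$ decrease to $1/(2-2\nu)$. ∎

## VI. Algorithm and Implementation

For a detectable system, the construction gives the following procedure.

**Procedure 1: One-Bit Filter**

1. Compute $S$ and $P_\infty$ as in [1]. Fix the patches and $W$.
2. For each frame, minimize $D$ to obtain $\hat\theta$ and $\eta$.
3. Compute $L(\psi_1)$ and $L(\psi_2)$ on the selected patch, using (9) or (10) in Appendix A.
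4. Form $y(b_k)$ by (5), and update the estimate by (8).

### A. Comparisons to Existing Results

The steady-state filter of [1] is (8) with $Sy(b_k)$ replaced by a linear integral of $z_k$. The necessity argument in part (a) also applies to unquantized frames. Above the threshold, one-bit and unquantized sensors can therefore track exactly the same systems with bounded error. Their error constants may differ.

Unlimited spatial resolution is essential. For $N$ fixed pixels, the relative entropy between the samples of $\gamma x+v$ and those of $\gamma x+v/(1+\epsilon)$ is at most $N\epsilon^2$. The corresponding sign laws are thus within $\epsilon\sqrt N$ in total variation. The proof of Lemma V.2, with $\epsilon_j=c/(k\sqrt N)$, shows that every filter using these signs has error at least
$$\frac{c\,s_k^2}{k^2N}.$$
When $\rho(A)>1$, any fixed finite array leaves the open-loop exponential growth rate unchanged.

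## VII. The Pinhole Camera Example

The example of [1] has $d=2$, $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$ and $\gamma=[\gamma_1,0]$, where
$$\gamma_1(i)=-re^{-100r^2}(200r\cos80r+80\sin80r),\qquad r=\|i\|.$$
This is a Schwartz function. The last factor changes sign between $r=\pi/160$ and $r=\pi/80$. At a zero, its derivative is $(6600+40000r^2)\cos80r\ne0$. Thus A3 and A4 hold. The system is detectable, and $\rho(A)=1$.

If the squared exponential noise of that example is replaced by Matérn noise, Theorem III.1 applies. Position and velocity can then be tracked from the binary frames with bounded mean square error if and only if $\nu>1/2$.

## VIII. Conclusion

Under A1–A4 and for $d\ge2$, one bit per pixel preserves the detectability criterion of [1] precisely when $2\nu+d>3$. In the remaining cases, the optimal error of a detectable, exponentially unstable system grows at the rates in Table I.

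The proofs do not cover $d=1$ or squared exponential noise. They also leave open the best error constants and the subexponential factor when $\nu<1/2$.

## Appendix A: Proof of Lemma IV.3

The laws of $z$ for different $x$ are equivalent. Almost sure properties of paths, and convergence in probability, transfer between them. We therefore take $z=v$.

### Rough noise: $\nu\le1$

Let $p(i,i')$ be the density of $(v(i),v(i'))$ at the origin, and put $r=\|i-i'\|$. We have $p\le C/\sigma(r)\le C/r$, which is integrable on $B\times B$.

The expectation $E[\varphi_\epsilon(v(i))\varphi_{\epsilon'}(v(i'))]$ is at most $p$ and tends to $p$ as $\epsilon,\epsilon'\to0$. Hence $\int\psi\,\varphi_\epsilon(v)$ converges in $L^2$. We show that
$$\frac{\sqrt\pi}{2\sigma(h)}\int\psi(i)\,1_{\{b(i)\ne b(i+he)\}}\,di\tag{9}$$
has the same limit as $h\to0$.

Write (9) as $\int\psi Y_h$. Put $\tau=\sqrt2\,\sigma(h)$, $\zeta=(v(i+he)-v(i))/\tau$ and $\tilde Y_h=\varphi_{\tau^2}(v)$. Primes again denote evaluation at $i'$. A sign change means that $v(i)$ lies between $0$ and $-\tau\zeta$.

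Since $h/\tau\to0$, for $i\ne i'$ the variables $\zeta,\zeta'$ become independent standard Gaussians, independent of $(v,v')$. Condition on them and use $E|\zeta|=\sqrt{2/\pi}$. This shows that $E[Y_hY_h']$, $E[Y_h\tilde Y_h']$ and $E[\tilde Y_h\tilde Y_h']$ all tend to $p(i,i')$.

It remains to dominate the first of these. Regress $\zeta,\zeta'$ on $(v,v')$, with residuals $\zeta_0,\zeta_0'$ independent of $(v,v')$. Each coefficient vector has norm at most $1/\sigma(r)$. If $\tau\le\sigma(r)/4$, two sign changes force
$$\|(v,v')\|\le2\tau(|\zeta_0|+|\zeta_0'|),$$
which has probability at most $C\tau^2/\sigma(r)$. If $\tau>\sigma(r)/4$, one sign change already has probability at most $C\tau\le C\tau^2/\sigma(r)$. Thus $E[Y_hY_h']\le C/\sigma(r)$.

Dominated convergence for the squares and Fatou's lemma for the cross term give $\int\psi(Y_h-\tilde Y_h)\to0$ in $L^2$. Define $L(\psi)$ as the upper limit of (9) along a fixed sequence on which it converges almost surely.

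### Differentiable noise: $\nu>1$

Fix an integer $M>\nu$, and let $\Delta_h^M$ denote the $M$th forward difference. For a point $i$ and a unit vector $u$, put $X_j=2^{j\nu}\Delta^M_{2^{-j}u}v(i)$. The spectral representation gives $EX_j^2\to c_\nu>0$, independently of $i$ and $u$. With $f(t)=\min\{t^{M-\nu},t^{-\nu}\}$, it also gives
$$|EX_jX_l|\le C\int_0^\infty f(2^{-j}t)f(2^{-l}t)\frac{dt}t\le C2^{-c|j-l|}.$$
Thus $J^{-1}\sum_{j\le J}X_j^2$ has variance $O(1/J)$. It converges almost surely to $c_\nu$ along squares, and hence along all $J$ by positivity.

We need this convergence at random zeros, in tangent directions. Fix a Borel choice of unit vector $u(\xi)\perp\xi$, depending only on the direction of $\xi\ne0$. Let $\mathcal N(v)$ be the set of $(i,\xi)$ at which convergence fails in direction $u(\xi)$. By Fubini's theorem, it is almost surely Lebesgue null. It is unchanged when an affine function is added to $v$.

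Put $\tilde v(i)=v(i)+t+\xi\cdot i$. By the coarea formula, the integral over $(t,\xi)$ of
$$\int_{B\cap\{\tilde v=0,\ \nabla\tilde v\ne0\}}\frac{1_{\{(i,\nabla\tilde v(i))\in\mathcal N(\tilde v)\}}}{\|\nabla\tilde v(i)\|}$$
is at most the measure of $\mathcal N(v)$. For some fixed $(t,\xi)$, this surface integral therefore vanishes almost surely. Near $B$, the laws of $v$ and $\tilde v$ are equivalent. So, almost surely, the required convergence holds at almost every regular zero of $v$ in $B$, with respect to surface measure.

At such a zero $i$, let $\mathbf n=\nabla v(i)/\|\nabla v(i)\|$ and $u=u(\mathbf n)$. Define $\phi$ near zero by $\phi(0)=0$ and $v(i+tu+\phi(t)\mathbf n)=0$. Both $\mathbf n$ and $\phi$ are determined by the sign image.

Choose a noninteger $\nu'\in(1,\nu)$ with $\nu'-1+\min(2,\nu')>\nu$. In the plane through $i$ spanned by $u,\mathbf n$, write $v=p+\mathcal R$, where $p$ is the Taylor polynomial of degree $\lfloor\nu'\rfloor$. The remainder vanishes to order $\nu'$ and its gradient to order $\nu'-1$. Also $\phi(t)=O(|t|^{\min(2,\nu')})$.

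Let $\phi_0$ be the smooth local solution of $p(t,\phi_0(t))=0$ with $\phi_0(0)=0$. Then
$$0=\big(\|\nabla v(i)\|+O(|t|)\big)(\phi-\phi_0)+\mathcal R(t,0)+o(|t|^\nu).$$
Since $\nu'+1>\nu$, the $O(|t|)$ term can be absorbed into the last error. Smooth functions have $M$th differences of order $h^M$, so
$$\|\nabla v(i)\|\,\Delta_h^M\phi(0)=-\Delta_{hu}^Mv(i)+o(h^\nu).$$
Omitting the finitely many undefined terms, we conclude that
$$\frac1{\|\nabla v(i)\|^2}=\lim_{J\to\infty}\frac1{c_\nu J}\sum_{j\le J}\big(2^{j\nu}\Delta^M_{2^{-j}}\phi(0)\big)^2.\tag{10}$$

Define $L(\psi)$ by integrating $\psi$ times the square root of the right side, taken as an upper limit, over the $C^1$ part of the boundary of $\{b=1\}$. This proves (b). ∎

## Appendix B: Proof of Lemma V.1(b)

Put $a=\|x\|$, $F=\gamma x$, $z=F+v$ and $\lambda=1+\epsilon$. By (1), we may assume that $a\ge\epsilon^{-1/2}$ and that $a$ exceeds any fixed constant.

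Fix a small $\kappa>0$ and put $K=\lceil a^\kappa\rceil$. Write $X\lesssim X'$ for $X\le C_\kappa K^{C}X'$, where the exponent $C$ is independent of $\kappa$. In particular, $\log a\lesssim1$. We will bound the distance by $Ca^{-10}$ plus a term $\lesssim\epsilon a^{1/(2-2\nu)}$. This suffices when $\kappa$ is small.

The idea is to locate the boundary using few auxiliary samples, and then alter the field only near it.

*Step 1: Auxiliary samples.* Tile $\mathcal D=[-K-10,K+10]^2$ by unit squares, and consider their dyadic subsquares. A square $q$ has center $i_q$, side $r_q$, and concentric dilates $tq$. Put $m_q=\sup_{5q}\|\nabla F\|$, and call $q$ *flat* if $m_q\le r_q^{\nu-1}$. All squares of some dyadic side $r_*\asymp a^{-1/(1-\nu)}$ are flat, and we use no smaller ones.

Let $y_q=z(i_q)+r_q^\nu\xi_q$, with independent standard Gaussians $\xi_q$. Query all unit squares, and process each queried square in a fixed order:

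- *Discard* it if $|y_q|>4K(r_qm_q+r_q^\nu)$.
- Otherwise, *keep* it if it is flat.
- Otherwise, *split* it and query its four children.

Let $Y$ be the transcript and $N$ the number of queries. The kept and discarded squares tile $\mathcal D$. Put $\hat v=E[v\mid Y]$ and $\hat z=F+\hat v$.

Define, with the maximum over all squares of side at least $r_*$,
$$\Theta=\max_q\Big(|v(i_q)|+|\xi_q|+r_q^{-\nu}\sup_{5q}|v-v(i_q)|\Big),\qquad\hat\Theta=E[\Theta\mid Y].$$
The number of terms is polynomial in $a$. They have uniform Gaussian tails by the Dudley and Borell inequalities [17], because $\sigma(r)\le Cr^\nu$. Both variables therefore have $L^p$ norm at most $C_p\sqrt{\log a}$, and
$$P(\max\{\Theta,\hat\Theta\}>K)\le Ca^{-10}.\tag{11}$$
For each queried square, on $5q$,
$$|z-y_q|\le4r_qm_q+\Theta r_q^\nu,\qquad|\hat z-y_q|\le4r_qm_q+\hat\Theta r_q^\nu.\tag{12}$$
The second bound follows from the first by conditioning on $Y$.

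*Step 2: The number of queries.* Derivatives of $F$ of each fixed order are $O(a)$. On any square of side at most $5/K$, it is therefore within $C/a$ in $C^1$ of a Taylor polynomial whose degree depends only on $\kappa$. This has two consequences.

First, if $q$ is not flat and $r_q\le1/K$, then $m_q\ge1$, and equivalence of norms on polynomials gives $r_q^2m_q\le C\int_q\|\nabla F\|$.

Second,
$$\int_{\mathcal D}\frac{\|\nabla F\|}{1+|F|}\lesssim1.\tag{13}$$
Indeed, replace $F$ by its polynomial $p$ on each of $O(K^4)$ squares of side $1/K$. On a horizontal or vertical segment, $p$ has boundedly many monotone pieces and $|p|\le Ca$. Thus $\int|p'|/(1+|p|)\le C\log a$ along the segment.

A split square is not flat and has $|y_q|\le8Kr_qm_q$. The variable $y_q$ is Gaussian, with mean $F(i_q)$ and variance in $[1,2]$. For nonflat $q$ with $r_q\le1/K$, it follows that
$$P(q\text{ is split})\lesssim\frac{r_qm_q}{1+|F(i_q)|+r_qm_q}\lesssim\frac1{r_q}\int_q\frac{\|\nabla F\|}{1+|F|}.$$
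There are $O(K^4)$ larger squares. Summing over scales and using (13) gives $EN\lesssim1/r_*$.

Each query changes the conditional mean of $v$ by $h\zeta$. Here $\zeta$ is the normalized innovation, and $h(i)$ is its conditional covariance with $v(i)$, so $\|h\|_R\le1$. These are orthogonal martingale increments. Therefore
$$E\|\hat v\|_R^2\le EN\lesssim1/r_*.\tag{14}$$

*Step 3: Rescaling the noise.* Run the same query rule with $(v,\xi)$ replaced by $(v,\xi)/\lambda$. The resulting field $F+v/\lambda$ has sign law $\mathsf P_{\lambda x}$.

Given the same earlier answers, the next answer has the same conditional mean in both experiments, and its variance differs by the factor $\lambda^2$. The relative entropy of the first transcript with respect to the second is thus at most $\epsilon^2EN$.

Given the same full transcript, the two fields have laws $\hat z+v^\circ$ and $\hat z+v^\circ/\lambda$. Here $v^\circ$ is centered Gaussian, with Cameron–Martin norm
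$$\|h\|_Y^2=\|h\|_R^2+\sum_{q\text{ queried}}r_q^{-2\nu}h(i_q)^2.\tag{15}$$
Adaptivity does not affect these conditional laws, since each query is determined by earlier answers. The second field has the sign of $\hat z+v^\circ+\epsilon\hat z$. Hence $\mathsf P_{\lambda x}$ is within $\epsilon\sqrt{EN}$ of the law of $\operatorname{sgn}(z+\epsilon\hat z)$ in the first experiment.

*Step 4: Localization.* All cutoffs below take values in $[0,1]$. Let $\chi_\infty$ vanish on $[-K-9,K+9]^2$, equal one outside $\mathcal D$, and have uniformly bounded derivatives. For each kept square, take a rescaled bump $\chi_q^0$ that equals one on $q$ and is supported in $2q$. Order these squares by decreasing size, and put
$$\chi_q=\chi_q^0(1-\chi_\infty)\prod_{q'\text{ before }q}(1-\chi_{q'}^0),\qquad\chi=\chi_\infty+\sum_q\chi_q.$$
Then $0\le\chi\le1$, and $\chi=1$ outside the discarded squares. Each point lies in $O(\log a)$ of the squares $3q$. Consequently, derivatives of $\chi_q$ of order $j\le2$ are $\lesssim r_q^{-j}$.

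If $\Theta,\hat\Theta\le K$, then (12) shows that $z$ and $\hat z$ have the same strict sign on each discarded square. On this event,
$$\operatorname{sgn}(z+\epsilon\hat z)=\operatorname{sgn}(z+\epsilon\chi\hat z)\quad\text{everywhere}.\tag{16}$$

*Step 5: The cost of the shift.* We claim that, when $\hat\Theta\le K$,
$$\|\chi\hat z\|_Y^2\lesssim N+\|\hat v\|_R^2.\tag{17}$$
Use the equivalent norm $\|h\|_R^2\asymp\|h\|_2^2+[h]_{\mathbb R^2}^2$, where
$$[h]_O^2=\iint_{O\times O}\frac{\|\nabla h(i)-\nabla h(i')\|^2}{\|i-i'\|^{2+2\nu}}\,di\,di'.$$
Scaling the cutoff inequality from a unit square gives, for each kept $q$,
$$\|\chi_q\hat z\|_R^2\lesssim[F]_{3q}^2+[\hat v]_{3q}^2+r_q^{-2\nu}\sup_{3q}|\hat z|^2.$$

By (12) and flatness, $|\hat z|\lesssim r_q^\nu$ on $5q$. Taylor approximation on balls of radius $r_q/K$, with equivalence of polynomial norms, gives
$$\sup_{3q}\|\nabla^2F\|\lesssim(m_q+1)/r_q\le2r_q^{\nu-2}.$$
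Thus $[F]_{3q}^2\lesssim1$.

The $O(\log a)$ overlap lets us sum these estimates, both in the $L^2$ norm and in the double integral. Also $\|\chi_\infty F\|_R\le C$ by Schwartz decay, and $\|\chi_\infty\hat v\|_R\le C\|\hat v\|_R$. This bounds the first term of (15) as required.

For the remaining terms, let $q'$ be queried with $\chi(i_{q'})\ne0$. There are two possibilities.

- The point $i_{q'}$ lies in $2q$ for a kept square $q$. Then $r_{q'}\ge r_q/4$. Otherwise the fivefold dilate of the parent of $q'$ would lie in $5q$, so that parent would be flat and could not have been split. Hence $|\hat z(i_{q'})|\lesssim r_{q'}^\nu$.
- We have $\chi_\infty(i_{q'})\ne0$. By Schwartz decay, the unit square containing $i_{q'}$ is flat and has $|F|\le1$. So $q'$ is that unit square, and $|\hat z(i_{q'})|\le1+K$.

Each query therefore contributes $\lesssim1$, which proves (17).

Finally, apply the Cameron–Martin bound conditionally on $Y$ to the shift $\epsilon\chi\hat z$. Combining Step 3 with (11), (14), (16) and (17) gives
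$$\mathrm{TV}(\mathsf P_x,\mathsf P_{\lambda x})\le Ca^{-10}+C_\kappa K^C\epsilon\,r_*^{-1/2}.$$
Since $a^{-10}\le\sqrt\epsilon$ and $r_*^{-1/2}\asymp a^{1/(2-2\nu)}$, a sufficiently small $\kappa$ proves the lemma. ∎
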